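# Partitioning Smooth Fuel Maps for Accurate Wildfire Outage Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adversarial wildfire model of Brun, Sun, and Watson replaces a fuel map by $N$ convex regions of constant spread rate, and each region costs binary variables. We ask how accurate the resulting time-to-outage can be, over all choices of regions and rates. We treat one grid element, a given ignition point, the ball spread set, and a steady wind forecast with any uncertainty budget. For every $C^2$ map with a curved contour in the area of interest, the worst error over ignition points and element locations is at least of order $\Delta+1/N$, where $\Delta$ is the period length. We construct classification trees that attain this order. The construction requires a smooth map with nonzero slope in a fixed direction, contours without second-order contact with fire rays, and fastest paths that avoid the edge of the study area. It staggers the corners of polygonal contours by the golden ratio. The rate $1/N$ improves on the rate $N^{-2/3}$ obtained by fitting the map pointwise. For maps with a curved contour, rectangular grids cannot do better than $N^{-3/4}$.

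## 1 Introduction

An operator preparing a power grid for wildfire needs to know how soon a fire can reach each line. Brun et al. (2026) compute this *minimum time-to-outage* with a mixed-integer conic program, in which an adversary steers the wind and the fire follows the spread model of Rothermel (1972). The computed times determine which contingencies the operator must protect against.

The landscape enters this program through a partition into polyhedral regions, each with one rate of spread. The regions are the leaves of a classification tree that is fitted to a fire potential map by regularized least squares, and the reported experiments use at most eight. Regions are expensive, as each one adds a binary variable for every grid element and period.

A better fitting method might produce much more accurate outage times from the same number of regions. The rates need not resemble the data, and a partition may use thin fast corridors or slow barriers to correct the travel time. In this work, we prove a limit on what any such method can achieve, and we show that the limit is attained up to a constant factor on an open class of maps.

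### 1.1 Literature Review

The closest earlier work concerns approximation of the map itself. Davydov (2012) shows that piecewise constants on $N$ convex cells approximate a smooth function of two variables with $L^p$ error $O(N^{-2/3})$. This order cannot be improved if the Hessian is definite at some point. A uniform relative error in the spread rate causes at most a proportional error in continuous travel times, so these partitions give travel times within $O(N^{-2/3})$. The lower bound does not transfer, since errors can cancel along a path. We know of no earlier lower bound for travel times over all partitions and rates, and of no better upper bound for maps with curved contours.

Computing travel times on a *given* partition is the weighted region problem of Mitchell and Papadimitriou (1991). Bose et al. (2021) compare its optimal paths with graph paths on triangular tessellations. Akian et al. (2023) study the cost of grid-based schemes for minimum time problems. These works control the error of a solution method, whereas we study the error that remains when the aggregated model is solved exactly.

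Our construction uses classical tools. Golden ratio point sets are standard in numerical integration (Niederreiter 1992), and we analyze ours with the exponential sum estimates used in lattice point counting (Graham and Kolesnik 1991). We recall a related use of badly approximable rotations by Burago and Ivanov, who approximate the Euclidean plane by graphs with bounded additive error. To exclude shortcuts, we add a small corrector to an arrival time function, as in the perturbed test function method of Evans (1989).

### 1.2 Contributions

All results concern one element, a given ignition point, the ball spread set, and a steady forecast. The error is the worst case over ignition points and element locations in an area of interest. Our contributions are the following:

1. We prove that every partition into $N$ convex regions, with any rates, has error at least $c/N$ if the map is $C^2$ and has a curved contour in that area. For rectangular grids, the bound rises to $cN^{-3/4}$ (Theorem 1);
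2. We construct trees with at most $N$ leaves and error $O(\Delta+1/N)$ under the smoothness, contact, and boundary conditions of Assumption 1 (Theorem 2);
3. We show that the curvature condition is needed. A nonzero gradient alone gives a lower bound of $cN^{-3/2}$, and this order is attained by maps that satisfy Assumption 1 and have parallel straight contours; and
4. We deduce that, under the conditions of items 1 and 2, accuracy to within a fixed, sufficiently large number of periods takes $\Theta(1/\Delta)$ regions (Corollary 1).

Section 2 defines the error of a partition. Section 3 proves the lower bounds, and Section 4 gives the construction. Section 5 concludes.

### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean norm, $\mathcal B_\rho(b)$ for the closed ball with center $b$ and radius $\rho$, and $\partial_v$ for the derivative in direction $v$. Positive constants $c$ and $C$ may change between lines. These constants, and those implied by $O(\cdot)$, may depend on the map, the study area, and the spread parameters, but not on the partition, $N$, or $\Delta$. We write $A\asymp A'$ if $cA'\le A\le CA'$.

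## 2 An Error Model for Rate of Spread Regions

Let the box $\Omega\subset\mathbb R^2$ be the study area. Ignition points and elements lie in the *area of interest* $\Omega_0\subset\operatorname{int}\Omega$, a compact set with nonempty interior. The *fuel map* is a $C^2$ function $\mu:\Omega\to(0,1)$ that multiplies the base rate of spread $V>0$.

In each period, the adversary selects a wind $w\in\mathcal B_\varepsilon(\overline w)$. Let $W:=\|\overline w\|+\varepsilon$, and let $C_{\mathrm R}$ and $B$ be the Rothermel wind coefficient and exponent. The ball spread set of Brun et al. (2026, Prop. 3) permits velocities in $\mu(x)V\mathcal B_{1+C_{\mathrm R}W^B/2}(C_{\mathrm R}W^{B-1}w/2)$. With one element, only the union of these sets over $w$ matters. This union is $\mu(x)\mathcal K$, where $\mathcal K=\mathcal B_\rho(b)$ is a fixed disc with $\|b\|<\rho$. Its gauge and support function are
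$$F(v):=\min\{t\ge0: v\in t\mathcal K\},\qquad h(p):=\langle b,p\rangle+\rho\|p\|.$$
The gauge is subadditive, $F(v)\asymp\|v\|$, and $\langle p,v\rangle\le h(p)F(v)$. The true time-to-outage of an element at $y$ after ignition at $x$ is
$$t^*(x,y):=\min_\gamma\int \frac{F(\gamma')}{\mu(\gamma)},$$
where $\gamma$ ranges over paths in $\Omega$ from $x$ to $y$.

A *region model* consists of convex polygons $\mathcal P_1,\dots,\mathcal P_N$ and arbitrary multipliers $\mu_r\in(0,1]$. The polygons have nonempty disjoint interiors, and their union is $\Omega$. As in the mixed-integer formulation, the adversary may assign a boundary point to any region that contains it, so we set $\hat\mu(x):=\max\{\mu_r:x\in\mathcal P_r\}$. With periods of length $\Delta>0$, the model reports
$$\hat t(x,y):=\min\big\{k\Delta:\ x_0=x,\ x_k=y,\ x_i\in\Omega,\ x_{i+1}-x_i\in\Delta\hat\mu(x_i)\mathcal K\big\}.$$
Its *error* is
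$$\delta:=\sup_{x,y\in\Omega_0}|\hat t(x,y)-t^*(x,y)|.$$
The same number bounds the error for any power line in $\Omega_0$, by minimizing over $y$. Letting $y\to x$ shows that $\delta\ge\Delta$.

## 3 Lower Bounds for Arbitrary Regions

This section shows that each region and each vertex of a partition can account for only $O(\delta)$ of the area near a curved contour. Section 3.1 confines optimal fire paths to thin tubes. Section 3.2 excludes wide regions, and Section 3.3 shows that long regions must pass close to many vertices. Section 3.4 combines these facts.

Let $n:=1/\mu$, $n_r:=1/\mu_r$, and $\ell:=\delta^{1/3}$. Fix an axis-parallel square $U\subset\operatorname{int}\Omega_0$ and a unit vector $\mathbf e$ with $\partial_{\mathbf e}n\ge c$ on $U$. Such a square exists around every interior point of $\Omega_0$ where $\nabla\mu\ne0$. We assume that $\delta$ is below a small constant, as the bounds are otherwise trivial.

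### 3.1 Fire Paths over Short Distances

**Lemma 1.** *For $x,y\in\Omega$ with midpoint $m$, it holds that $|t^*(x,y)-n(m)F(y-x)|\le C\|y-x\|^3$.*

*Proof.* The midpoint rule on the segment $[x,y]$ gives the upper bound on $t^*$. For the lower bound, let $v:=y-x\ne0$, $\hat v:=v/F(v)$, and $p:=\nabla F(v)$. Then $h(p)=1$, $\nabla h(p)=\hat v$, and $\langle p,v\rangle=F(v)$. Choose a symmetric matrix $A$ of bounded norm with $A\hat v=\nabla n(m)$, and let
$$\chi(z):=n(m)\langle p,z-m\rangle+\tfrac12\langle z-m,A(z-m)\rangle .$$
By Taylor's theorem, $h(\nabla\chi(z))=n(z)+O(\|z-m\|^2)$. A fastest path $\gamma$ has length $O(\|v\|)$, so
$$n(m)F(v)=\chi(y)-\chi(x)\le\int h(\nabla\chi)F(\gamma')\le t^*(x,y)+C\|v\|^3.\qquad\square$$

**Lemma 2.** *Let $x,y\in U$ and $\lambda:=\|y-x\|\in[\delta,\ell]$. Every point of an optimal sequence for $\hat t(x,y)$ lies within $C_1\sqrt{\delta\lambda}$ of $[x,y]$, for a constant $C_1$.*

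*Proof.* A point $z$ of the sequence satisfies $\hat t(x,z)+\hat t(z,y)=\hat t(x,y)$. If $z\in\Omega_0$, it follows that
$$t^*(x,z)+t^*(z,y)-t^*(x,y)\le3\delta,\tag{1}$$
and thus $\|z-x\|\le C\lambda$. Steps have length at most $C\Delta\le C\delta$, so by induction the whole sequence lies in $\Omega_0$ and satisfies (1).

Take $m,v,\hat v,p$ as in Lemma 1. As $\mathcal K$ is a disc, $1-\langle p,q\rangle=\|p\|\|q-\hat v\|^2/(2\rho)$ for $q\in\partial\mathcal K$. By homogeneity,
$$F(q)\ge\langle p,q\rangle+c\operatorname{dist}(q,\mathbb R_{\ge0}v)^2/\|q\|\qquad\forall q\ne0.\tag{2}$$
Let $d:=\operatorname{dist}(z,[x,y])$. One of $z-x$ and $y-z$ has distance $d$ from $\mathbb R_{\ge0}v$. Let $\bar n$ be the linearization of $n$ at $m$. By Lemma 1 and (2), the left side of (1) is at least
$$\oint\bar n(q)\langle p,\mathrm dq\rangle+cd^2/\lambda-C\lambda^3,$$
where the integral runs around the triangle $x,z,y$. By Green's theorem, this integral is $O(\lambda d)$. Hence $d\le C(\sqrt{\delta\lambda}+\lambda^2)$, and $\lambda^3\le\delta$ gives the result. $\square$

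### 3.2 Wide Regions

Inside a region, the model is invariant under translation, while the true map is not. Lemma 3 turns this observation into a bound on width.

Let $\mathcal Q_r:=\mathcal P_r\cap U$, and discard those sets with empty interior. Let $D_r$ be the diameter of $\mathcal Q_r$, let $v_r$ be a unit vector along a diameter, and let $w_r$ be the width of $\mathcal Q_r$ perpendicular to $v_r$.

**Lemma 3.** *The following hold:*

a. *Let $x,y,\lambda$ be as in Lemma 2, with midpoint $m$, and let $x+d,\,y+d\in U$. If $\hat\mu(q+d)=\hat\mu(q)$ for all $q$ within $C_1\sqrt{\delta\lambda}$ of $[x,y]$, then $|n(m+d)-n(m)|\le C\delta/\lambda$.*

b. *For every $r$, $\;w_r\min\{D_r,\ell\}\le C\delta$.*

*Proof.* For part a, Lemma 2 lets us translate an optimal sequence for either pair of endpoints into a feasible sequence for the other. Thus $\hat t(x,y)=\hat t(x+d,y+d)$, and Lemma 1 gives the claim.

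For part b, suppose that $\mathcal Q_r$ contains a rectangle with sides $2\lambda$ and $2w$, where $w\le\lambda\le\ell$. We claim that $\lambda w\le C\delta$. We may assume $\lambda w>4C_1\delta$. Then $\lambda\ge\delta$ and $C_1\sqrt{\delta\lambda}\le C_1\delta/\lambda<w/4$. Let $[x,y]$ be the middle half of the long axis of the rectangle, and let $d:=(w/4)\mathbf e$. The tube in part a and its translate both lie in the interior of $\mathcal P_r$. Hence $cw\le C\delta/\lambda$, which proves the claim.

The set $\mathcal Q_r$ contains a triangle of height at least $w_r/2$ based on a diameter. It therefore contains a rectangle with sides $D_r/2$ and $w_r/4$. Apply the claim with $\lambda=\min\{D_r/4,\ell\}$ and $w=\min\{w_r/8,\ell\}$. The case $w=\ell$ would give $\ell^2\le C\ell^3$, which fails for small $\delta$. So $w=w_r/8$, and part b follows. $\square$

### 3.3 Long Regions

Lemma 3 still permits regions of length $1$ and width $\ell^2$. Such a region must be slow enough for the slowest fuel along it, or it would be a shortcut. It is then too slow elsewhere, and the fire needs a shorter region nearby.

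For a constant $M$, call a point $z\in\mathcal Q_r$ *long* if
$$S(z):=z+[-10\ell,10\ell]\,v_r\subset\operatorname{int}\mathcal Q_r\qquad\text{and}\qquad|\partial_{v_r}n(z)|\ge M\ell .$$
In orthonormal coordinates $(s,\xi)$ with origin $z$ and first axis $v_r$, let $\mathcal N(z):=\{|s|\le3\ell,\ |\xi|\le3C_1\ell^2\}$.

**Lemma 4.** *If $M$ is a sufficiently large constant, then $\mathcal N(z)$ contains a vertex of some region for every long point $z$. Moreover, the long points have total area at most $CN\delta$.*

*Proof.* Suppose that $\mathcal N(z)$ contains no vertex. Orient $v_r$ so that $\partial_{v_r}n(z)\ge M\ell$, and set $x:=z-\ell v_r/2$ and $y:=z+\ell v_r/2$. Let $q$ be a point of an optimal sequence for $\hat t(x,y)$. By Lemma 2, its coordinates satisfy $|s|\le\ell$ and $|\xi|\le C_1\ell^2$.

We first show that every region $\mathcal P_{r'}$ containing $q$ contains a segment that crosses $\mathcal N(z)$ from $s=-3\ell$ to $s=3\ell$. This is clear if $r'=r$. Otherwise, $\mathcal P_{r'}$ is disjoint from $S(z)$, so the perpendicular from $q$ to $S(z)$ meets an edge of $\mathcal P_{r'}$. Follow this edge in a direction in which $|\xi|$ does not increase. It cannot meet $S(z)$ or end in $\mathcal N(z)$, so it reaches $|s|=3\ell$. Its slope is therefore at most $C_1\ell/2$ in absolute value, and its line stays in $\mathcal N(z)$ for $|s|\le3\ell$. As it has no endpoint there, the edge crosses $\mathcal N(z)$.

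Let $[x',y']$ be the part of this segment with $\ell\le s\le3\ell$, and let $m'$ be its midpoint. Moving along it gives $\hat t(x',y')\le n_{r'}F(y'-x')+\Delta$. By Lemma 1 and $\Delta\le\delta=\ell^3$,
$$n_{r'}\ge n(m')-C\ell^2\ge n(z)+(2M-C)\ell^2,$$
where $C$ does not depend on $M$. Each step of the optimal sequence satisfies $\Delta\ge n_{r'}F(x_{i+1}-x_i)$ for one of these regions. Summing over the steps and using Lemma 1 again,
$$\hat t(x,y)\ge\big(n(z)+(2M-C)\ell^2\big)F(y-x)\ge t^*(x,y)+(cM-C)\delta .$$
This contradicts the definition of $\delta$ when $M$ is large.

To bound the area, suppose that a vertex $q$ lies in both $\mathcal N(z)$ and $\mathcal N(z')$. The segments $S(z)$ and $S(z')$ are parallel or disjoint. Each passes within $3C_1\ell^2$ of $q$ and extends at least $7\ell$ to both sides of its point nearest $q$. If their lines cross at angle $\vartheta$, the crossing lies within $6C_1\ell^2/\sin\vartheta$ of both nearest points. Therefore $\sin\vartheta\le C\ell$. All long points served by $q$ thus lie in one rectangle of size $O(\ell)\times O(\ell^2)$, which has area $O(\delta)$.

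Finally, there are at most $4N$ vertices. Indeed, the exterior angles of all regions sum to $2\pi N$, and those at any one vertex sum to a positive multiple of $\pi/2$. $\square$

### 3.4 Counting Regions

We say that $\mu$ has a *curved contour* if, at some point of $\operatorname{int}\Omega_0$, we have $\nabla\mu\ne0$ and $\partial_v^2\mu\ne0$ for a unit vector $v\perp\nabla\mu$. A *rectangular grid* is a product of two partitions of the sides of $\Omega$, with any spacing.

**Theorem 1.** *Let $\mu$ be $C^2$. For every region model with $N$ regions and every $\Delta>0$:*

a. *If $\nabla\mu\ne0$ somewhere in $\operatorname{int}\Omega_0$, then $\delta\ge c(\Delta+N^{-3/2})$;*

b. *If $\mu$ has a curved contour, then $\delta\ge c(\Delta+N^{-1})$; and*

c. *If $\mu$ has a curved contour and the regions form a rectangular grid, then $\delta\ge c(\Delta+N^{-3/4})$.*

*Proof.* As $\delta\ge\Delta$, we need only prove the terms in $N$. By Lemma 3b, each $\mathcal Q_r$ has area at most $D_rw_r\le C\delta/\ell=C\delta^{2/3}$. These sets cover $U$, which gives part a.

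For part b, center $U$ at a point of a curved contour. At that point, $\partial_vn$ and $\partial_v^2n$ do not both vanish for any unit vector $v$. We can therefore take $U$ so small that, for each $v$, either $|\partial_vn|\ge c$ on $U$ or $|\partial_v^2n|\ge c$ on $U$. On any line with direction $v$, the points of $U$ where $|\partial_vn|<M\ell$ then have total length $O(\ell)$. It follows that the points of $\mathcal Q_r$ that are not long have area at most $w_r\min\{D_r,C\ell\}\le C\delta$. With Lemma 4, we obtain $\operatorname{area}(U)\le CN\delta$.

For part c, the normal of a curved contour turns, so we can choose $U$ such that both partial derivatives of $n$ are bounded away from zero. Suppose that a row of the grid meets $U$ in a strip of height $w>4C_1\ell^2$. Apply Lemma 3a to a horizontal segment of length $\ell$ at the center of the strip, with a vertical shift of $w/4$. This gives $w\le C\ell^2$. There are thus at least $c\ell^{-2}$ rows, and likewise at least $c\ell^{-2}$ columns, so $N\ge c\delta^{-4/3}$. $\square$

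## 4 A Matching Construction

This section shows that Theorem 1b cannot be improved in order. Section 4.1 defines the regions. Sections 4.2 and 4.3 show that their errors cancel along true fire paths, and Section 4.4 shows that the adversary gains little from any other path.

A *ray* is a curve $x(t)$ that solves
$$x'=\mu(x)\nabla h(p),\qquad p'=-h(p)\nabla\mu(x),\qquad \mu(x)h(p)=1.$$
Rays are the unit speed geodesics of the Finsler metric $F/\mu$. In particular, every fastest path that avoids $\partial\Omega$ is a ray (Bao et al. 2000).

**Assumption 1.** The data have the following properties:

a. The map $\mu$ is $C^\infty$ near $\Omega$, and its derivative in some fixed direction is nonzero throughout $\Omega$;

b. Along every ray in $\Omega$, the first and second time derivatives of $\mu(x(t))$ never vanish together; and

c. No fastest path between two points of $\Omega_0$ meets $\partial\Omega$.

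These conditions are preserved under small smooth perturbations of $\mu$. Assumption 1b says that a ray tangent to a contour bends away from it. It holds for every concave map with nonzero gradient, under every steady forecast. Indeed, at a tangency the second derivative equals
$$\langle x',\nabla^2\mu\,x'\rangle-\langle\nabla\mu,\nabla^2h(p)\nabla\mu\rangle.$$
This is negative, because $\nabla\mu$ is orthogonal to $\nabla h(p)$ and hence is not parallel to $p$. For example, $\mu(x)=0.9-\|x\|^2/100$ on $\Omega=[1,2]^2$ satisfies Assumption 1 when $\Omega_0$ is a small disc at the center, and its contours are curved.

### 4.1 Staggered Polygonal Contours

Let $\zeta:=-\log\mu$, and choose orthonormal coordinates $(s,\xi)$ with $\partial_\xi\zeta>0$ on $\Omega$. We may extend $\zeta$ to the plane so that $\partial_\xi\zeta\ge c$ and each derivative of positive order is bounded. To do so, extend $\partial_\xi\zeta$ to a positive function that is constant outside a compact set. Then integrate it from a line through a leftmost and a rightmost point of $\Omega$, along which $\zeta$ is extended with compact support. Each contour $\{\zeta=\nu\}$ is now a graph $\xi=Y(s,\nu)$.

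In this section, $\ell$ is a small design parameter. Let $a:=A\ell^2$, for a constant $A$ fixed below, and let $\alpha:=(\sqrt5-1)/2$. For $j\in\mathbb Z$, let $\Gamma_j$ be the graph of the piecewise affine interpolant of
$$Y(s,aj)-\frac{\ell^2}{12}Y_{ss}(s,aj)\qquad\text{at the nodes }\{s: s/\ell+\alpha j\in\mathbb Z\}.$$
The second term removes the mean of the interpolation error. The shift $\alpha j$ prevents corners of successive polygons from lining up.

Let $\psi$ be the $1$-periodic function with $\psi(x)=x(1-x)/2-1/12$ on $[0,1]$. Its Fourier series is $-\sum_{k\ge1}\cos(2\pi kx)/(2\pi^2k^2)$. In the coordinates $(s,\zeta)$, write $\Gamma_j$ as $\zeta=aj+E_j(s)$. With $\kappa:=Y_{ss}/Y_\nu$, Taylor's theorem gives
$$\begin{aligned}E_j(s)&=\ell^2\kappa(s,aj)\,\psi(s/\ell+\alpha j)+O(\ell^3),\\ E_j'(s)&=\ell\,\kappa(s,aj)\,\psi'(s/\ell+\alpha j)+O(\ell^2),\qquad E_j''(s)=O(1),\end{aligned}\tag{3}$$
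where derivatives are taken between nodes. These bounds do not depend on $A$, so we can fix $A$ such that $|E_j|\le a/4$.

Set $\hat\zeta:=a(j+\frac12)$ between $\Gamma_j$ and $\Gamma_{j+1}$, and use the smaller of the two adjacent values on each $\Gamma_j$. Define $\hat\mu:=e^{-\hat\zeta}$ and the *residual* $f:=\hat\zeta-\zeta$. Then $|f|\le a$, and $\hat\mu<1$ on $\Omega$ for small $\ell$.

A classification tree with $O(\ell^{-3})$ leaves represents $\hat\mu$. First, cut $\Omega$ into $O(\ell^{-1})$ slabs along the lines $s\in\ell\mathbb Z$. Next, cut each slab along the $O(\ell^{-2})$ disjoint chords of the contours $\{\zeta=aj\}$ that meet it. On each resulting piece, $\zeta$ varies by $O(\ell^2)$, so only $O(1)$ edges of the polygons $\Gamma_j$ meet the piece. Finally, cut along the lines of those edges.

### 4.2 Distribution of the Corners

The *discrepancy* of $L$ points $\varphi_j$ modulo $1$ is the supremum, over arcs, of the absolute difference between the number of points in the arc and $L$ times its length. Let $\Sigma_k:=\sum_je^{2\pi ik\varphi_j}$. We use four classical results:

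- *Erdős–Turán:* for every integer $K\ge1$, the discrepancy is at most $C(L/K+\sum_{k\le K}|\Sigma_k|/k)$.
- *Koksma:* the sum of a mean-zero periodic function over the points is bounded in absolute value by its variation times the discrepancy.
- *Kusmin–Landau:* if $\phi'$ is monotone and stays at distance at least $\lambda$ from $\mathbb Z$ on an interval, then the sum of $e^{2\pi i\phi(j)}$ over that interval is $O(1/\lambda)$.
- *Van der Corput:* if $|\phi''|\asymp\lambda$ on an interval of length at most $L$, where $L\ge1$, then the same sum is $O(L\lambda^{1/2}+\lambda^{-1/2})$.

See Kuipers and Niederreiter (1974, Ch. 2) for the first two and Graham and Kolesnik (1991, Ch. 2) for the others. We also use the bound $|\alpha-p/q|\ge c/q^2$, which holds for all fractions $p/q$.

**Lemma 5.** *Let $R\ge2$, and let $\beta$ be a $C^2$ function on an interval of length $O(R^2)$, with $\beta'=O(R^{-1})$ and $\beta''=O(R^{-3})$. For the integers $j$ in this interval, let $\varphi_j:=\alpha j+\beta(j)$. Over all subintervals, let $\Psi$ be the largest value of $|\sum_j\psi(\varphi_j)|$, and let $D$ be the largest discrepancy. Then:*

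a. *$\Psi=O(R)$ and $D=O(R^{3/2})$; and*

b. *if $|\beta''|\asymp R^{-3}$, then $\Psi=O(R^{3/4})$ and $D=O(R^{5/4})$.*

*Proof.* For part a, we split a subinterval into consecutive blocks. At the first index $j_0$ of a block, Dirichlet's theorem gives coprime $p,q$ with $1\le q\le R$ and $|\alpha+\beta'(j_0)-p/q|\le1/(qR)$. Then $c/q^2\le|\alpha-p/q|\le C/R$, so $q\ge c\sqrt R$. Let the block have $q$ indices. On it,
$$\varphi_{j_0+i}=\varphi_{j_0}+ip/q+O(1/R).$$
The function $\psi$ is Lipschitz, and $\sum_{i=0}^{q-1}\psi(x+i/q)=\psi(qx)/q$. The block therefore contributes $O(1/q+q/R)=O(q/R)$ to the sum and $O(1)$ to the discrepancy. There are $O(R^{3/2})$ blocks, their lengths sum to $O(R^2)$, and at most $R$ indices remain at the end. This proves part a.

For part b, $\beta'$ is monotone. If $k\le c\sqrt R$ with $c$ small, then $k(\alpha+\beta')$ stays at distance at least $c'/k$ from $\mathbb Z$, so $|\Sigma_k|\le Ck$. For larger $k$, van der Corput's bound gives $|\Sigma_k|\le C(k^{1/2}R^{1/2}+k^{-1/2}R^{3/2})$. Hence
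$$\sum_{k\ge1}\frac{|\Sigma_k|}{k^2}=O(R^{3/4})\qquad\text{and}\qquad\sum_{k\le R}\frac{|\Sigma_k|}{k}=O(R^{5/4}).$$
The first estimate bounds $\Psi$ through the Fourier series of $\psi$. The second bounds $D$ through the Erdős–Turán inequality with $K=\lfloor R\rfloor$. $\square$

### 4.3 Cancellation along Rays

Consider a ray with initial data $(x,p)$, where $x\in\Omega$. Launch rays from the line through $x$ orthogonal to $p$, with initial covectors that are positive multiples of $p$. The method of characteristics gives smooth coordinates $X(t,\eta)$ on a rectangle $|t|\le t_1$, $|\eta|\le\eta_1$, which we call a *chart*. The given ray is $X(\cdot,0)$. The arrival time $u(X(t,\eta)):=t$ satisfies
$$\mu\,h(\nabla u)=1,\qquad X_t=\mu\nabla h(\nabla u).\tag{4}$$
By compactness, the size of the chart and the bounds on derivatives of $X$ and $X^{-1}$ are uniform in $(x,p)$.

Let $g:=\zeta\circ X$ and $\sigma:=s\circ X$. If $|g_t(0,0)|$ is small, then $|g_{tt}(0,0)|\ge c$ by Assumption 1b. In that case also $|\sigma_t(0,0)|\ge c$, since contours have bounded slope. After shrinking charts by uniform amounts, the implicit function theorem shows that each chart is of one of two types:

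- *Transversal:* $|g_t|\ge c$ throughout.
- *Grazing:* $|g_{tt}|\ge c$ and $|\sigma_tg_{tt}-\sigma_{tt}g_t|\ge c$ throughout, and $g_t$ vanishes on a smooth curve $t=t_0(\eta)$ with $|t_0|\le t_1/2$ and $|t_0'|\le C$. Here $|g_t|\asymp|t-t_0(\eta)|$.

For a time interval $I$ in a chart, define $H_I(\eta):=\int_If(X(t,\eta))\,\mathrm dt$.

**Lemma 6.** *There is a constant $R_0$ such that $H_I$ is locally Lipschitz and obeys the stated bounds in each of the following cases:*

a. *In a transversal chart, $|H_I|\le C\ell^3$ and $|H_I'|\le C\ell^{3/2}$.*

b. *In a grazing chart, let $\theta=R\ell$ with $R\ge R_0$. On the set of $\eta$ for which $\theta/2<|t-t_0(\eta)|<4\theta$ throughout $I$, we have $|H_I|\le C\ell^3(R^{-1/4}+\theta)$ and $|H_I'|\le C\ell R^{-3/4}$.*

*Proof.* In case a, set $\theta:=1$ and $R:=1/\ell$. In both cases, $\theta=O(1)$, $|I|=O(\theta)$, and $|g_t|\asymp\theta$ on $I$. We take $g_t>0$, as the other sign is symmetric.

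Fix $\eta$ and parametrize the ray by its level $\nu=g(t,\eta)$, which ranges over an interval of length $O(\theta^2)$. Let $\tau(\nu)$ be the time and $S(\nu)$ the $s$-coordinate at that level. Then
$$\tau',S'=O(\theta^{-1}),\qquad\tau'',S''=O(\theta^{-3}),\qquad S''=(\sigma_{tt}g_t-\sigma_tg_{tt})/g_t^3 .$$
Thus $\beta(j):=S(aj)/\ell$ satisfies the hypotheses of Lemma 5a, and those of Lemma 5b in a grazing chart. Let $\varphi_j,\Psi,D$ be as in that lemma.

Since $E_j'S'=O(1/R)$, the ray crosses each $\Gamma_j$ at most once during $I$. The level $\nu_j$ of the crossing solves $\nu_j=aj+E_j(S(\nu_j))$. There are $O(R^2)$ crossings. The $O(1)$ indices with $aj$ within $a$ of an end of the range contribute $O(a^2/\theta)$ to $H_I$ and $O(a/\theta)$ to $H_I'$. We absorb them in the error terms below.

Call $j$ *exceptional* if a node of $\Gamma_j$ lies in the closed interval between $S(aj)$ and $S(\nu_j)$. This interval has length $O(\ell/R)$, so an exceptional $\varphi_j$ is within $O(1/R)$ of an integer. There are therefore $O(R+D)$ exceptional indices. Let $\iota_j$ be their indicator, and let $\kappa_j:=\kappa(S(aj),aj)$. From (3),
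$$\nu_j-aj=\ell^2\kappa_j\psi(\varphi_j)+\ell^3\kappa_j^2S'(aj)(\psi\psi')(\varphi_j)+O\!\left(\ell^3+\frac{\ell^2}{R^2}+\frac{\iota_j\ell^2}{R}\right),\tag{5}$$
$$E_j'(S(\nu_j))=\ell\kappa_j\psi'(\varphi_j)+O(\ell/R+\iota_j\ell).\tag{6}$$
Both $\psi'$ and $\psi\psi'$ have mean zero and bounded variation. By Koksma's inequality and partial summation, their sums over the $\varphi_j$ against bounded weights of bounded variation are $O(D)$. Such weighted sums of $\psi$ are $O(\Psi)$.

*The value of $H_I$.* We have $H_I=\int(\hat\zeta-\nu)\tau'(\nu)\,\mathrm d\nu$. If every $\nu_j$ were equal to $aj$, the first factor would be a mean-zero sawtooth, and integration by parts would give $O(a^2/\theta)=O(\ell^3/R)$. Moving a jump from $aj$ to $\nu_j$ changes the integral by $-a(\tau(\nu_j)-\tau(aj))$. Linearizing $\tau$ costs $O(R^2a^3\theta^{-3})=O(\ell^3/R)$ in total. Hence
$$H_I=-a\sum_j\tau'(aj)(\nu_j-aj)+O(\ell^3/R).$$
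The weights $\theta\tau'(aj)$, $\theta S'(aj)$, and $\kappa_j$ are bounded and have bounded variation. Substituting (5) yields
$$|H_I|\le C\,\frac{\ell^3}{R}\left(\Psi+\frac DR+R^2\ell+1\right).\tag{7}$$

*The derivative of $H_I$.* The crossing time $t_j(\eta)$ solves $g-E_j(\sigma)=aj$. It is Lipschitz in $\eta$, so $H_I$ is as well. Almost everywhere,
$$-t_j'=\frac{g_\eta-E_j'\sigma_\eta}{g_t-E_j'\sigma_t}=G(\nu_j)+E_j'(S(\nu_j))\,J(\nu_j)+O(\ell^2\theta^{-3}),$$
where $G:=g_\eta/g_t$ and $J:=(g_\eta\sigma_t-\sigma_\eta g_t)/g_t^2$ are viewed as functions of $\nu$. If the crossing is at a node, the formula holds with some number of size $O(\ell)$ in place of $E_j'$, which is consistent with (6). The size and variation of $G$ are $O(\theta^{-1})$, and those of $J$ are $O(\theta^{-2})$. Now
$$H_I'=-a\sum_jt_j'-\int G\,\mathrm d\nu .$$
The Riemann sum $a\sum_jG(\nu_j)$ cancels the integral up to $O(a/\theta)=O(\ell/R)$. The remainders contribute $O(aR^2\ell^2\theta^{-3})=O(\ell/R)$. Applying (6) to the terms in $J$ gives
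$$|H_I'|\le C\ell\,(D+R)/R^2.\tag{8}$$
Both parts now follow from (7), (8), and Lemma 5. $\square$

### 4.4 Outage Times of the Construction

The bound on $H_I$ controls the model time along a true ray. Proposition 1 uses the bound on $H_I'$ to build a corrected arrival time, which no fire in the model can outrun.

**Proposition 1.** *For small $\ell$, the following hold in every chart:*

a. *$|H_I(0)|\le C\ell^3$ for every time interval $I$; and*

b. *there is a Lipschitz function $\Phi$ with $|\Phi|\le C\ell^3$ and $\hat\mu\,h(\nabla u+\nabla\Phi)\le1$ almost everywhere.*

*Proof.* In a transversal chart, part a is Lemma 6a. Define $H(t,\eta):=\int_0^tf(X(t',\eta))\,\mathrm dt'$, and set $\bar t:=t$ and $\omega\equiv\ell^3$.

In a grazing chart, set $\bar t:=t-t_0(\eta)$ and $\omega(\bar t):=\ell^2(1+|\bar t|/\ell)^{-3/2}$. The core $|\bar t|\le R_0\ell$ contributes $O(\ell^3)$ to any integral of $f$ along a ray. Outside the core, split the integral into dyadic ranges of $|\bar t|$. The bounds of Lemma 6b are summable over these ranges, which proves part a.

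Still in a grazing chart, define $H(t,\eta)$ on each side of the core as the integral of $f$ from the end of the chart on that side to $t$. The same dyadic sums give
$$H=O(\ell^3),\qquad H_t=f,\qquad |H_\eta|\le C\ell\,(|\bar t|/\ell)^{-3/4}.$$
Across the core, extend $H$ affinely in $t$. There, $H=O(\ell^3)$, $H_t=O(\ell^2)$, and $H_\eta=O(\ell)$.

In both types of chart, $H$ is Lipschitz, and almost everywhere
$$|H|\le C\ell^3,\qquad H_t\le f+C\omega,\qquad H_t^2+H_\eta^2\le C\omega.$$
Also, $\omega\le\ell^2$ and $\int\omega\,\mathrm d\bar t=O(\ell^3)$. Let $\Phi:=H-C_2\int_0^{\bar t}\omega$, for a constant $C_2$. By (4) and Taylor's theorem,
$$\mu\,h(\nabla u+\nabla\Phi)\le1+\Phi_t+C(\Phi_t^2+\Phi_\eta^2)\le1+f+(C-C_2+CC_2^2\ell^2)\,\omega .$$
For large $C_2$ and small $\ell$, this is at most $1+f\le e^f=\mu/\hat\mu$. $\square$

**Theorem 2.** *Let Assumption 1 hold. For every $N\ge1$, there is a region model, given by a classification tree with at most $N$ leaves, such that $\delta\le C(\Delta+N^{-1})$ for every $\Delta>0$. If, in addition, $\mu$ is a function of a single linear coordinate, the bound improves to $C(\Delta+N^{-3/2})$.*

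*Proof.* We show that the model of Section 4.1 has $\delta\le C(\Delta+\ell^3)$. This suffices, since the model has $O(\ell^{-3})$ regions. In the second case, we take $\xi$ to be the given coordinate, so that the $\Gamma_j$ are parallel lines and $O(\ell^{-2})$ regions suffice. We may assume that $\ell$ and $\Delta$ are below a small constant, because any model with multipliers bounded below has $\hat t\le C+\Delta$. For bounded $N$, a single region is enough.

Choose $C_3$ such that every step of the model has length less than $C_3\Delta$, as does every path in $\Omega$ with $\int F(\gamma')/\hat\mu\le\Delta$. The $\Gamma_j$ are ordered graphs with bounded slopes. Hence there is a vector $d$ in the positive $\xi$-direction, of length $O(\Delta)$, such that
$$\hat\mu(z'-d)\ge\hat\mu(z)\qquad\text{whenever }\|z'-z\|\le C_3\Delta.\tag{9}$$
By Assumption 1c and compactness, there is also a constant $c_0>0$ with the following property. Any path between $x,y\in\Omega_0$ whose true travel time is at most $t^*(x,y)+c_0$ stays at distance at least $c_0$ from $\partial\Omega$.

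*The model is not much too late.* A fastest path $\gamma$ from $x$ to $y$ is a ray, and it splits into $O(1)$ pieces that are central rays of charts. By Proposition 1a,
$$\int\frac{F(\gamma')}{\hat\mu}=\int e^{f}\,\mathrm dt\le t^*(x,y)+C\ell^3 .$$
Cut $\gamma$ at points $z_i$ into pieces on which this integral equals $\Delta$, with a possibly shorter last piece. By (9), $F(z_{i+1}-z_i)\le\Delta\hat\mu(z_i-d)$, so the points $z_i-d$ form a feasible sequence. Its ends can be joined to $x$ and $y$ in $O(1)$ steps. Thus $\hat t(x,y)\le t^*(x,y)+C(\Delta+\ell^3)$.

*The model is not much too early.* Let $(x_i)$ be an optimal sequence for $\hat t(x,y)$. The polygonal path through it has true travel time at most $(1+C\ell^2+C\Delta)\hat t(x,y)$. By the previous paragraph, it stays at distance at least $c_0$ from $\partial\Omega$.

Let $z_i:=x_i-d$, and split the sequence into $O(1)$ blocks, each lasting at most a sufficiently small constant time. For a block from $z_i$ to $z_{i'}$, a fastest path between its ends is a short ray. The chart of that ray contains the ray, the block, and the balls of radius $C_3\Delta$ around the points of the block.

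By (9) and Proposition 1b, $h(\nabla(u+\Phi))\le1/\hat\mu(x_k)$ almost everywhere on the ball around $z_k$. As $u+\Phi$ is Lipschitz, it increases by at most $F(x_{k+1}-x_k)/\hat\mu(x_k)\le\Delta$ from $z_k$ to $z_{k+1}$. Therefore
$$t^*(z_i,z_{i'})=u(z_{i'})-u(z_i)\le(i'-i)\Delta+C\ell^3 .$$
Summing over the blocks and using the triangle inequality gives $t^*(x,y)\le\hat t(x,y)+C(\Delta+\ell^3)$. $\square$

Theorems 1b and 2 together determine the number of regions needed at a given temporal resolution.

**Corollary 1.** *Let Assumption 1 hold, and let $\mu$ have a curved contour. There is a constant $K_0$ such that, for $K_0\le K\le1/\Delta$, the least number of regions that gives error at most $K$ periods is $\Theta(1/(K\Delta))$.*

For a fixed horizon divided into $T$ periods and a fixed $K\ge K_0$, this is $\Theta(T)$ regions. The formulation of Brun et al. (2026) then has $\Theta(T^2)$ region indicators for the element. A pointwise fit at the rate $N^{-2/3}$ would call for on the order of $T^{3/2}$ regions, and by Theorem 1c a rectangular grid needs at least on the order of $T^{4/3}$.

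## 5 Conclusion

In this work, we bound how far the aggregation step of the adversarial wildfire model can be improved. For one element, a given ignition point, the ball spread set, and a steady forecast, a single curved contour forces an error of order $\Delta+1/N$, whatever method selects the regions and rates. Under Assumption 1, trees with oblique splits attain this order, although they fit the map itself only to order $N^{-2/3}$. The results are asymptotic, and we do not estimate the constants for the California instances.

The lower bound also constrains any partition intended to serve a larger family of contingencies and forecasts that includes our setting. We do not prove a matching upper bound for such families. In particular, it remains open whether the rate $1/N$ is attainable when several elements share the wind, when the forecast changes in every period, or when fire rays can follow the contours of the map.
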